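# Memory Versus Performance Loss in the Detection of Noisy Replay Attacks: Sharp Exponents in Two Regimes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an LQG loop with a stable controller. An attacker replays part of the last $T$ measurements, possibly mixed with fresh noise down to a correlation $\rho<1$. The detector is any randomized, residual-driven machine with $S$ nats of state. It may perturb the input, and it must raise an alarm within $D$ steps with probability $1-\beta$. Let $k=SD/T$, let $T=\lfloor D^\kappa\rfloor$ with $\kappa>1$, and let $D\to\infty$. For a specified range of small false alarm rates, the least performance loss is
$$D^{-1}\exp\Big(-(1+o(1))\frac{\rho^{2j}k}{1-\beta}\Big).$$
Here $j=1$ if $\log D\ll k=D^{o(1)}$, and $j=\lceil\kappa\rceil$ if $\log\log D\ll k=(\log D)^{o(1)}$. Thus memory reduces the loss exponentially, and in the second regime its value drops by a factor $\rho^2$ whenever $\kappa$ passes an integer. The optimal exponent is attained by storing correlations of order $j$. The converse in the second regime rests on a new entropy inequality for the Gaussian noise operator.

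## I. INTRODUCTION

In a replay attack, recorded sensor data are fed to the controller while the plant is being damaged. Mo and Sinopoli [2] showed that the $\chi^2$ test of an LQG loop with a stable controller becomes blind to this attack, and they added a random watermark to the input. Later work optimized the watermark [3], combined it with a sequential test [4], switched it on only when evidence accumulates [5], and treated nonlinear plants [6]. Khazraei, Kebriaei and Rajaei Salmasi [1] generate the added signal by a linear system driven by the residual. They seek the system of this kind that detects fast enough with the least loss.

All these designs pay in control performance. Yet the defender has seen the replayed data before, and with a complete record it could find the repetition without touching the plant. The necessary loss therefore depends on how much the detector remembers. We study the optimization question of [1] over all detector dynamics with a given number of states.

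The closest earlier results are in information theory. For Gaussian data, a nat of storage yields at most $\rho^2$ nats of evidence about a noisy copy. This strong data processing bound is familiar from testing, identification and estimation under rate constraints [7]–[9]. Space bounds for membership tests with errors, or with perturbed queries, appear in [10], [11]. Our case $j=1$ carries these ideas over to a feedback loop. To our knowledge, the powers $\rho^{2j}$ with $j\ge2$ have no counterpart in that literature.

Several ingredients are borrowed. Watermarking only after suspicion appears in [5]. Superposing higher-order products is the principle of higher-order associative memories [12], and compression by rejection sampling follows [13]. Polynomials with small contractions behave like Gaussian variables [14], a fact used to decompose general polynomials in [15]. Our pigeonhole argument over scales is that of strong regularity lemmas [16].

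The contributions are as follows.

1. We construct a detector that attains the exponents in the abstract (Theorem 1).
2. We show that, on bounded shift-invariant densities, Gaussian noise contracts entropy by almost $\rho^{2j}$, apart from a term seen by a small fixed family of tests (Proposition 1).
3. We bound the loss of every finite-state residual-driven detector from below (Theorem 2). In particular, a loss of order $1/D$ is unavoidable if $S=O(T/D)$ and the false alarm rate is $o(1/D)$.
4. The bounds match in the two regimes above (Theorem 3). They also determine the exponent of the least false alarm rate at zero loss. The range of $k$ between the regimes remains open.

## II. PRELIMINARIES

### A. System Model

The plant is
$$x(t+1)=Ax(t)+Bu(t)+w(t),\qquad y(t)=Cx(t)+v(t),$$
where $y(t)\in\mathbb R^p$. The noises are independent, white and Gaussian, and $v$ has nonsingular covariance. The pair $(A,B)$ is controllable and $(A,C)$ is observable.

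### B. Controller Structure

The cost is the long-run average of $x^\top Wx+u^\top Uu$, with $W\succeq0$ and $U\succ0$. Both Riccati equations are assumed to have stabilizing solutions. Let $P$ be the control solution, $K$ and $L$ the LQG gains, and $H$ the innovation covariance. The filter starts in steady state at time zero, and
$$\begin{aligned}
r(t)&=H^{-1/2}\big(y(t)-C\hat x(t|t-1)\big), &\hat x(t)&=\hat x(t|t-1)+LH^{1/2}r(t),\\
u(t)&=K\hat x(t)+\xi(t), &\hat x(t+1|t)&=A\hat x(t)+Bu(t).
\end{aligned}$$

The detector signal $\xi$ is generated causally from $r$ and an independent random seed $\omega$. Without an attack, the $r(t)$ are independent standard Gaussian vectors, independent of $\omega$, whatever $\xi$ is (see [1, Proposition 2]). The predictor is then a stable system, with matrix $A+BK$, driven by $r$ and $\xi$.

The *performance loss* is the attack-free quantity
$$\varepsilon=\limsup_{n\to\infty}\frac1n\sum_{t<n}E\big[\xi(t)^\top(B^\top PB+U)\xi(t)\big].$$
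By completion of squares, it is the increase of the LQG cost when the state has bounded second moments.

We assume throughout that $\Gamma=(A+BK)(I-LC)$ is Schur. This is the case in which [1] and [2] need an added signal.

## III. PROBLEM FORMULATION

### A. Attack Model

Fix $\rho,\beta\in(0,1)$. An attack is specified by a start $\nu\ge T$, a lag $\tau\in[D,T]$ and a number $\rho'\in[\rho,1]$. These are chosen in advance and are unknown to the defender. For $\nu\le t<\nu+D$ the controller receives
$$y^a(t)=\rho'y(t-\tau)+\sqrt{1-\rho'^2}\,\tilde y(t),$$
where $\tilde y$ is an independent stationary output of the loop with $\xi=0$. The choice $\rho'=1$ is the exact replay of [1]. Smaller values hide exact repetitions, and if $\xi=0$ they preserve the stationary law of the output.

Let $\tilde r$ and $\tilde x$ be the residual and predictor belonging to $\tilde y$. Put
$$\sigma(t)=\hat x^a(t|t-1)-\rho'\hat x(t-\tau|t-\tau-1)-\sqrt{1-\rho'^2}\,\tilde x(t).$$
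Subtracting the filter equations gives
$$\begin{aligned}
r^a(t)&=\rho'r(t-\tau)+\sqrt{1-\rho'^2}\,\tilde r(t)-H^{-1/2}C\sigma(t),\\
\sigma(t+1)&=\Gamma\sigma(t)+B\big(\xi^a(t)-\rho'\xi(t-\tau)\big).
\end{aligned}\tag{1}$$
We call the sum of the first two terms of $r^a$ the *ideal replay*.

### B. Detector Model

A detector is a measurable recursion
$$\big(\zeta(t+1),\ \xi(t),\ \mathrm{alarm}(t)\big)=\Phi_t\big(\zeta(t),r(t),\omega\big)$$
whose state $\zeta$ takes at most $e^S$ values. The clock, the read-only seed and computation within a step are free. The detector keeps running after an alarm. Its *false alarm rate* is the upper limit of the time-averaged attack-free alarm probability.

The detector is *admissible* if, under every attack, it raises an alarm in $[\nu,\nu+D)$ with probability at least $1-\beta$.

**Notation.** Logarithms are natural, and $k=SD/T$ is the memory per window of length $D$. The plant, $\rho$, $\beta$ and $\kappa$ are fixed. Implied constants may depend on them and on a small fixed $\eta>0$. Auxiliary symbols are local to each subsection below.

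## IV. ATTACK DETECTOR SIGNAL DYNAMICS

### A. Detection of Replay Attack Using Stored Correlations

Let $s$ be a scalar sequence, and let $d=\binom b{j-1}$. Define $\mu(t)\in\mathbb R^d$ to have entries $\prod_{i\in I}s(t-i)$, where $I$ ranges over the $(j-1)$-subsets of $\{1,\dots,b\}$. Put $m(t)=s(t)\mu(t)$. For $j=1$ we have $\mu=1$. Define $\mu'$ and $m'$ in the same way from a sequence $s'$.

**Lemma 1.** *Let $(s(t),s'(t))$ be i.i.d. bounded centered pairs, with variances at most one and covariance $\bar\rho$. For each of $n$ times $t$, let $e(t)$ be a set of at most $\ell_c$ times. Then*
$$\sum_t\sum_{t'\in e(t)}\langle m(t'),m'(t)\rangle$$
*has mean $\bar\rho^{\,j}d\,\#\{t:t\in e(t)\}$ and variance $O(d^2n+dn\ell_c)$.*

*Proof.* Different pairs $(t,I)$ give monomials on different sets of times, so these monomials are uncorrelated. This gives the mean.

The covariance of $m_I(t')m'_I(t)$ and $m_J(u')m'_J(u)$ is a fourth cumulant plus two products of covariances. The cumulant vanishes unless the four sets of times are connected by overlaps. Given $I,J,t$, this leaves $O(1)$ choices of $t',u,u'$, for a total of $O(d^2n)$. Each product of covariances vanishes unless $J=I$ and $\{u,u'\}=\{t,t'\}$, for a total of $O(dn\ell_c)$. ∎

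**Lemma 2.** *Let $R\to\infty$. Using the seed, a vector $g$ with $|g|^2/2\le(1+\eta)R$ can be encoded in $(1+3\eta)R+O(1)$ nats so that the decoded vector is within $o(1)$ of $\mathcal N(g,I)$ in total variation. This holds uniformly in $g$ and its dimension.*

*Proof.* The seed supplies $\lceil e^{(1+3\eta)R}\rceil$ standard Gaussian candidates. Let $f$ be the density of $\mathcal N(g,I)$ relative to $\mathcal N(0,I)$. Accept a candidate $z$ with probability $\min(1,e^{-(1+2\eta)R}f(z))$, and store the first accepted index. Decode to zero if there is none.

Under $\mathcal N(g,I)$, $\log f$ has mean $|g|^2/2$ and variance $|g|^2$, so it exceeds $(1+2\eta)R$ with probability $o(1)$. Hence the accepted law is $o(1)$-close to the target. Each candidate is accepted with probability $(1-o(1))e^{-(1+2\eta)R}$, so failure has probability $o(1)$. ∎

**Theorem 1.** *Let $D\to\infty$, $T=\lfloor D^\kappa\rfloor$ with $\kappa>1$, and $k=D^{o(1)}$. Suppose that either*

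- *$j=1$ and $k/\log D\to\infty$, or*
- *$j=\lceil\kappa\rceil$ and $k/\log\log D\to\infty$.*

*If $\alpha\le1/3$ and $\log\log(1/\alpha)=o(k)$, there is an admissible detector with false alarm rate at most $\alpha$ and loss at most*
$$D^{-1}\exp\Big(-(1-o(1))\frac{\rho^{2j}k}{1-\beta}\Big).\tag{2}$$
*There is also an admissible detector with $\xi=0$ and false alarm rate at most (2).*

*Proof.* **Parameters.** Fix a small $\eta$, and put
$$\rho_0=\rho-\eta,\qquad k_0=\frac{k}{(1-\beta+3\eta)(1+3\eta)}.$$
Obtain $s(t)$ from the first entry of $r(t)$ by symmetric clipping and rounding toward zero. Use a fixed finite uniform grid, with root-mean-square error at most $\eta/2$. The seed supplies independent such samples for negative times.

Take $b=0$ if $j=1$, and otherwise
$$b=\Big\lfloor\frac{(T/D)^{1/(j-1)}}{k\log^2D}\Big\rfloor.$$
Since $T\le D^j$ in the latter case, $b\le D/(k\log^2D)$. Set $a^2=2k_0/(dD)$. Round each of the following lengths up to a power of two:
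$$\ell=\frac D{\log D},\qquad \ell_c=\frac{dD}{k\log D},\qquad \ell_b=\max(\ell_c,D),\qquad \ell_0=\min\Big(\ell,\frac{\ell_c}{\log D}\Big).$$
Then $\ell_b=o(T)$. If $j\ge2$, then $d\to\infty$, $\ell_b=\ell_c$ and $T/\ell_c=(k\log D)^{O(1)}$.

**Storage.** Divide time into *batches* of length $\ell_b$ and *cells* of length $\ell_c$. For each cell accumulate $G=\sum m(t)$.

When a batch ends, encode the concatenation of its vectors $aG$ by Lemma 2, with $R=k_0\ell_b/D$. The decoded pieces are the *templates* of its cells. For an unfinished batch use $aG+Z$ as the template, where $G$ is the partial sum and $Z$ is an independent standard Gaussian vector from the seed.

Of every $n_0=\lceil2/\eta\rceil$ batches, keep a consecutive run of $\lceil(1-\beta+\eta)n_0\rceil$. This pattern is periodic, with a uniformly random phase. The other batches have template zero. Delete a batch $T+2D$ steps after it ends.

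**Testing.** A *round* starts at each multiple $t_0$ of $\ell$. Its length is the largest multiple of $\ell$ not exceeding $D-3\ell$. It uses the templates as they were at time $t_0-2\ell$. Write $\theta(t)$ for the template of the cell containing $t$, or zero if there is none.

For each multiple $\tau'$ of $\ell_0$ in $[D-\ell_0,T]$, compute
$$\Lambda=\sum_{t\in\text{round}}\Big(c(t)s(t)-\tfrac12c(t)^2\Big),\qquad c(t)=a\rho_0^j\langle\theta(t-\tau'),\mu(t)\rangle.$$
The round ends with a *flag* if some $\Lambda$ exceeds $\Lambda_0=(1-\eta)\rho_0^{2j}k_0$.

The number $n_1$ of distinct statistics in a round is at most $T$. If $j\ge2$, a statistic is determined by one cell and the position of at most one cell boundary. In that case
$$n_1=O\big((T/\ell_c)(D/\ell_0)\big)=(k\log D)^{O(1)}.$$
In both cases of the theorem, $\log n_1=o(k)$.

**Injection and alarm.** Some $C\Gamma^iB$ is nonzero. Otherwise the $\Gamma$-invariant space generated by the range of $B$ would lie in $\ker C$, where $\Gamma=A+BK$. Controllability would then give $C=0$.

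Let $i_0$ be the least such $i$. Choose $\chi\ge\log D$ such that $\Pr(|r(t)|>\chi)\le\alpha$ and $\chi^2=O(\log(1/\alpha)+\log^2D)$. Raise an alarm whenever $|r(t)|>\chi$. At a flag, inject a single pulse $\xi_0$ with
$$|\xi_0|=O(\chi),\qquad |H^{-1/2}C\Gamma^{i_0}B\xi_0|=3\chi.$$
At all other times $\xi=0$.

**Memory.** The encoded batches occupy at most
$$(1-\beta+2\eta+o(1))(1+3\eta)k_0T/D$$
nats, which leaves a fixed fraction of $S$ unused. The last $b$ samples take $O(b)$ nats. The exact sums of the unfinished batch, with their $O(\log D)$ saved copies, take $O(d(\ell_b/\ell_c)\log^2D)$ nats. Both amounts are $o(S)$.

If $j=1$, all statistics can be computed from the templates and the sums of $s$ over the last $D/\ell_0$ intervals of length $\ell_0$. If $j\ge2$, keep each running statistic rounded down to a multiple of $1/D$, and discard it if it leaves $[-D,D]$. Rounding lowers it by at most one in total. Either method takes $D^{o(1)}=o(S)$ nats.

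**Attack-free behavior.** The coefficients $c(t)$ are predictable. The sample $s(t)$ is symmetric and bounded in modulus by a standard Gaussian variable, so $Ee^{cs(t)}\le e^{c^2/2}$. Hence $Ee^\Lambda\le1$, and a round is flagged with probability at most $n_1e^{-\Lambda_0}$. The loss is therefore
$$O\big(\chi^2n_1e^{-\Lambda_0}/\ell\big)=D^{-1}e^{-\Lambda_0+o(k)}.\tag{3}$$
Also $\sup_tE|\xi(t)|^2=o(1)$, and a given interval of length $D$ contains a pulse with probability $o(1)$.

**The ideal replay is flagged.** All estimates from here on are uniform over attacks. Consider the round with $t_0\in[\nu+\ell,\nu+2\ell)$ and the candidate $\tau'\in(\tau-\ell_0,\tau]$. Its templates use only data from before $\nu$. These data include all the times $t-\tau$ with $t$ in the round.

At most two consecutive batches are involved, and both are kept with probability at least $1-\beta+\eta/2$. Condition on this event.

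Lemma 1 with $s'=s$ shows that the sum of $|G|^2$ over a batch is at most $(1+\eta)d\ell_b$ with probability $1-o(1)$. By Lemma 2, we may thus assume that the relevant templates are exactly $aG+Z$, with $Z$ independent of the data.

Let $s'(t)$ be the quantized ideal replay. Its covariance $\bar\rho$ with $s(t-\tau)$ is at least $\rho_0$. We have $\Lambda=a\rho_0^jX-a^2\rho_0^{2j}V/2$, where
$$X=\sum_t\langle aG+Z,m'(t)\rangle,\qquad V=\sum_t\langle aG+Z,\mu'(t)\rangle^2,$$
and $G,Z$ belong to the cell of $t-\tau'$.

For all but $\ell_0(D/\ell_c+2)=o(D)$ times $t$, that cell also contains $t-\tau$. Lemma 1 and $\ell_c=o(dD)$ give
$$\sum_t\langle G,m'(t)\rangle=(\bar\rho^{\,j}+o(1))dD$$
in probability. The part of $X$ due to $Z$ has second moment at most $dD=(adD)^2/(2k_0)$. Thus $X\ge(1-o(1))a\rho_0^jdD$ in probability.

Next, $V_Z=\sum_t\langle Z,\mu'(t)\rangle^2$ has mean at most $dD$. Given $s'$, its mean is $\sum_t|\mu'(t)|^2$ and its variance is $2\sum\langle\mu'(t),\mu'(t')\rangle^2$, summed over pairs that use the same cell. Always $|\mu'|^2=O(d)$. If $|t-t'|>b$, the two vectors are independent and their inner product has second moment at most $d$. Hence
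$$\operatorname{Var}V_Z=O\big(d^2D(b+1)+dD\ell_c\big)=o(d^2D^2).$$

The summands of $G$ more than $b$ steps from $t-\tau$ are independent of $\mu'(t)$. They contribute $O(d\ell_c)$ to $E\langle G,\mu'(t)\rangle^2$. Each entry of the remaining sum has second moment $O(b+1)$, so that sum contributes $O(d^2(b+1))$. Consequently
$$a^2\sum_tE\langle G,\mu'(t)\rangle^2=O\big(k\ell_c+kd(b+1)\big)=o(dD).$$

It follows that $V\le(1+o(1))dD$ and $\Lambda\ge(1-o(1))\rho_0^{2j}k_0$ in probability. The partial sums of $\Lambda$ are $O(\sqrt{Dk}+k)$ by Cauchy–Schwarz, so this statistic is not discarded. The round is flagged with probability $1-o(1)$.

**The actual attack is detected.** Since $E|\sigma(\nu)|^2=O(1)$, the following hold with probability $1-o(1)$:

- the recorded window contains no pulse, and $|\sigma(\nu)|\le\sqrt{\log D}$;
- the ideal replay is bounded by $\chi/2$;
- its first entry stays more than $D^{-2}$ from every jump of the quantizer.

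Until the first flag at or after $\nu$, equation (1) gives $\sigma(t)=\Gamma^{t-\nu}\sigma(\nu)$. So from time $\nu+\ell/2$ until that flag, the quantized samples equal $s'(t)$. The chosen round uses no earlier samples, because $b=o(\ell)$.

Therefore, with probability at least $1-\beta+\eta/2-o(1)$, these conditions hold and a first flag occurs before $\nu+D-\ell$. Its pulse changes the residual by $3\chi$ after $i_0+1$ steps, before any further pulse. The other terms of (1) sum to less than $\chi$, so the alarm is raised.

Letting $\eta\to0$ slowly in (3) proves the first claim. For the second, use the flags themselves as alarms and inject nothing. ∎

### B. An Entropy Inequality

We now show why lower-order statistics cannot improve on this construction when $k$ is small.

Write $\mathsf E$ for integration over standard Gaussian variables and $\|\cdot\|$ for the corresponding $L^2$ norm. Subscripts indicate partial integration. Define
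$$\operatorname{Ent}g=\mathsf E[g\log g]-\mathsf Eg\log\mathsf Eg,\qquad \mathsf N_\rho g(x)=\mathsf E_z\,g\big(\rho x+\sqrt{1-\rho^2}\,z\big).$$
We use the following standard facts [17], [18].

- **(F1)** Entropy is convex and homogeneous. It satisfies $\operatorname{Ent}g=\operatorname{Ent}(\mathsf E_xg)+\mathsf E\operatorname{Ent}_xg$ and $\mathsf E[fg]\le\operatorname{Ent}g+\mathsf Eg\,\log\mathsf Ee^f$.
- **(F2)** $\operatorname{Ent}(\mathsf N_\rho g)\le\rho^2\operatorname{Ent}g$. For bounded $g\ge1$,
$$\operatorname{Ent}(\mathsf N_\rho g)=\int_0^\rho\mathsf E\frac{|\nabla\mathsf N_tg|^2}{\mathsf N_tg}\,\frac{dt}t.$$
- **(F3)** The Hermite component of degree $l$ of a polynomial $f$ has squared norm $|\mathsf E\nabla^lf|^2/l!$, and $\mathsf N_\rho$ multiplies it by $\rho^l$. A scalar or vector polynomial of degree $m$ satisfies $\|\nabla^lf\|\le m^{l/2}\|f\|$ and $\|f\|_{L^q}\le q^{m/2}\|f\|$ for $q\ge2$.

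Let $\Pi_m$ be the projection onto degrees at most $m$. For a tensor $q$ of order $i$, with Frobenius norm $|q|$, put
$$a_q=\frac{\langle q,\nabla_x^i\rangle}{\sqrt{i!}},\qquad \operatorname{Inf}_i^m(f)=\sup_{|q|=1}\|a_q\Pi_mf\|.$$
Only symmetric $q$ matter in this supremum. Fix $j\ge2$. Below, $b$ is an integer that is large in terms of $\rho,j,\eta,p$, and independent of the number of variables.

**Lemma 3.** *If $1\le h\le e^b$ and $\operatorname{Inf}_i^{b^2}(h)\le e^{-b^4}$ for $1\le i<j$, then*
$$\operatorname{Ent}(\mathsf N_\rho h)\le(\rho^{2j}+\eta)\operatorname{Ent}h+1.$$

*Proof.* Write $\rho=s\rho_1$ with $s,\rho_1<1$, and choose $c_1>\rho_1^{j-1}$ with $\rho_1^2c_1^2\le\rho^{2j}+\eta$. For $0<t\le s$, put
$$v_t=t^{-1}\nabla\mathsf N_th,\qquad \bar v_t=t^{-1}\nabla\mathsf N_t\Pi_{b^2}h.$$
Gaussian integration by parts gives $|v_t|\le e^b/\sqrt{1-s^2}$. The Hermite expansion gives $\|v_t-\bar v_t\|\le e^{-\Omega(b^2)}$. We first bound the angle between these gradients at correlated points.

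Let $v=\bar v_t$. If $l<2j-2$, every Leibniz term of $\mathsf E\nabla^l(v\otimes v)$ contains a factor $\nabla^{l'}v$ with $l'\le j-2$. By hypothesis, every unit linear functional of this factor has norm $O(e^{-b^4})$. Apply Cauchy–Schwarz to each entry of the other factor. This bounds the Frobenius norm of the term by $e^{-b^4+O(b)}$.

For standard Gaussian $x,y$ with correlation $\varrho=\rho_1^{b^3}$, (F3) now gives
$$\mathsf E\langle v(x),v(y)\rangle^2=\sum_l\frac{\varrho^l}{l!}\big|\mathsf E\nabla^l(v\otimes v)\big|^2\le e^{O(b^2)}\varrho^{2j-2}.$$
Put $\hat v=v/\max(|v|,e^{-b^2})$. Applying the $L^q$ bound in (F3) to the polynomial $\langle v(x),v(y)\rangle$, we get
$$\|\langle\hat v(x),\hat v(y)\rangle\|_{L^{2b^2}}\le e^{O(b^2\log b)}\varrho^{j-1}.\tag{4}$$

As a function of the correlation, $\mathsf E\langle\hat v(x),\hat v(y)\rangle^{2b^2}$ is a power series. Its coefficients are the squared norms of the Hermite components of $\hat v^{\otimes2b^2}$, so they are nonnegative with sum at most one. By Hölder's inequality, its value at $\rho_1$ is at most the $b^3$-th root of its value at $\varrho$. At correlation $\rho_1$, the norm in (4) is therefore at most
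$$e^{O(\log b/b)}\rho_1^{j-1}.$$
Cauchy–Schwarz for the positive operator $\mathsf N_{\rho_1}$ extends this bound to two different values $t,t'$.

By Markov's inequality, $|\langle\hat v_t(x),\hat v_{t'}(y)\rangle|>c_1$ has probability $e^{-\Omega(b^2)}$. Use the supremum bound for $v_t$ on this event, and replace $\bar v_t$ by $v_t$ off it. For $\rho_1$-correlated $x,y$ we obtain
$$\mathsf E\big(\langle v_t(x),v_{t'}(y)\rangle-c_1|v_t(x)||v_{t'}(y)|\big)_+\le e^{-\Omega(b^2)}.\tag{5}$$

Let $J(t)=\mathsf E[|v_t|^2/\mathsf N_th]$. We have $v_{\rho_1t}=\mathsf N_{\rho_1}v_t$ and $h\ge1$. Hence (5) and Cauchy–Schwarz, with weight $\mathsf N_th(x)$, yield
$$J(\rho_1t)=\mathsf E\frac{\langle v_t(x),v_{\rho_1t}(y)\rangle}{\mathsf N_{\rho_1t}h(y)}\le c_1\sqrt{J(t)J(\rho_1t)}+e^{-\Omega(b^2)}.$$
Thus $J(\rho_1t)\le c_1^2J(t)+1$. By (F2),
$$\operatorname{Ent}(\mathsf N_\rho h)=\rho_1^2\int_0^stJ(\rho_1t)\,dt\le\rho_1^2c_1^2\operatorname{Ent}(\mathsf N_sh)+1.\qquad∎$$

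To reach the hypothesis of Lemma 3, we exchange influential polynomials for new Gaussian coordinates. From now on $x\in(\mathbb R^p)^n$ with $n\ge3$. We also allow auxiliary coordinates $u$, each with a *weight* in $\{1,\dots,j-1\}$. The entries of $x$ have weight one.

Hermite degrees, and hence $\Pi_m$, count variables with their weights. The operator $\mathsf N$ applies $\mathsf N_{\rho^i}$ to each coordinate of weight $i$, so it multiplies degree $l$ by $\rho^l$. Influences still involve derivatives in $x$ only.

A function is *invariant* if it is unchanged by cyclic shifts of $x$, accompanied by a weight-preserving orthogonal action of the cyclic group on $u$. Put $m=b^5$ and $\Pi=\Pi_m$.

**Lemma 4.** *Let $1\le i<j$ and $0<\delta\le e^{-m}$. Let $\phi$ be invariant, with $\|\phi\|\le1$ and $\operatorname{Inf}^m_l(\phi)\le\delta^5$ for $1\le l<i$. One can add at most $\delta^{-3}$ coordinates of weight $i$, and find an invertible measure-preserving map $\Theta$ of $x$ and these new coordinates, such that:*

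1. *$\phi\circ\Theta$ is invariant, and $\operatorname{Inf}^m_l(\phi\circ\Theta)\le\delta$ for $1\le l\le i$;*
2. *$\|\mathsf N(f\circ\Theta)-(\mathsf Nf)\circ\Theta\|\le(2\rho^m+\delta)\|f\|$ for every $f$;*
3. *$\Theta$ belongs to a list, independent of $\phi$, whose size has logarithm at most $\delta^{-7}n^{i-1}\log n$.*

*Proof.* Write $\tilde O$ for bounds up to a factor $m^{O(1)}$. Operator errors are measured on the range of $\Pi$.

**Choice of polynomials.** On symmetric tensors of order $i$, the quadratic form $Q(q)=\|a_q\Pi\phi\|^2$ is shift-invariant and has trace at most $m^i$. Let $\mathcal V$ be the span of its eigenvectors with eigenvalue above $\delta^2/16$. This space is shift-invariant and has dimension $r=\tilde O(\delta^{-2})$.

For a unit $q\in\mathcal V$, and unit tensors $q',q''$ of positive orders summing to $i$,
$$|\langle q,q'\otimes q''\rangle|\le\frac4\delta\|a_{q'\otimes q''}\Pi\phi\|=\tilde O(\delta^4).\tag{6}$$
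The first step is Cauchy–Schwarz for $Q$, and the second uses the hypothesis on lower influences. So every matrix obtained by splitting the indices of $q$ into two nonempty groups has operator norm $\tilde O(\delta^4)$.

Consider all orthonormal $r$-frames that span shift-invariant spaces, and fix a $\delta^5$-net within this set. Such a space involves at most $r$ frequencies of the cyclic group. Symmetric tensors have a basis permuted by this group with at most $p^in^{i-1}$ orbits. Each orbit contributes at most two real dimensions to a frequency.

The frames therefore lie in at most $n^r$ linear spaces of dimension at most $2r^2p^in^{i-1}$. A volume bound shows that the nets for all $r\le\delta^{-3}$ together satisfy the size bound in item 3.

Let $q_1,\dots,q_r$ be a net point close to an orthonormal basis of $\mathcal V$. Each $q_e$ satisfies the $\tilde O(\delta^4)$ bound of (6). Every unit symmetric $q$ orthogonal to them satisfies
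$$\|a_q\Pi\phi\|\le\delta/2.\tag{7}$$

**The map.** Put $a_e=a_{q_e}$ and $Y_e=a_e^*1$. Then $Y_e$ is a Hermite polynomial of degree $i$, so $(\Delta-x\cdot\nabla)Y_e=-iY_e$. Introduce coordinates $u_1,\dots,u_r$ and the flow
$$\dot x=\frac1i\sum_eu_e\nabla Y_e(x),\qquad \dot u_e=-Y_e(x).$$
Its divergence with respect to Gaussian measure is $-\sum u_eY_e+\sum u_eY_e=0$. It thus preserves this measure wherever it is defined. Since its speed is integrable, almost every trajectory has finite length on bounded time intervals and does not blow up.

Let $\Theta$ be its time-$\pi/2$ map. Let the shifts act on the new coordinates so that $\sum u_eY_e$ is invariant. The flow commutes with this action, so $\phi\circ\Theta$ is invariant.

**Approximation of the generator.** Write $[q]_{s,t}=\sum q_{\mathbf k\mathbf l}\partial^*_{\mathbf k}\partial_{\mathbf l}$, where $\mathbf k$ has $s$ indices and $\mathbf l$ has $t$ indices. By (F3), its norm is $\tilde O(1)$ times the operator norm of the corresponding matrix.

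Since $x_k=\partial_k+\partial_k^*$, Wick's formula gives the following expressions, the first being for multiplication by $Y_e$:
$$Y_e=\frac1{\sqrt{i!}}\sum_{s=0}^i\binom is[q_e]_{s,i-s},\qquad \frac1i\nabla Y_e\cdot\nabla=\frac1{\sqrt{i!}}\sum_{s=0}^{i-1}\binom{i-1}s[q_e]_{s,i-s}.$$
By (6), these equal $a_e+a_e^*$ and $a_e$, respectively, up to $\tilde O(\delta^4)$. With $d_e=\partial/\partial u_e$, the generator of the flow is therefore
$$G+\tilde O(\delta^2),\qquad G=\sum_e(d_e^*a_e-a_e^*d_e).$$

The operator $G$ is skew-adjoint and preserves weighted degree. Put $\mathcal O=e^{\pi G/2}$ and $Vf=f\circ\Theta$. Duhamel's formula, for times $\pi/2$ and $-\pi/2$, together with passage to adjoints, gives
$$\|V\Pi-\mathcal O\Pi\|+\|\Pi V-\mathcal O\Pi\|=\tilde O(\delta^2).\tag{8}$$
Now $\mathcal O$ commutes with $\mathsf N$, and $\|\mathsf N(1-\Pi)\|\le\rho^m$. Item 2 follows.

**Influences.** Let $q$ be a unit symmetric tensor of order $l\le i$. The commutator $[a_q,a_e^*]$ is a combination, with bounded coefficients, of the operators obtained by contracting $1,\dots,l$ indices of $q$ with $q_e$. By (6), only a contraction of all $i$ indices can exceed $\tilde O(\delta^4)$. Hence
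$$[a_q,G]=-\sum_e\langle q,q_e\rangle d_e+\tilde O(\delta^2),\qquad [d_e,G]=a_e,$$
where the sum is absent if $l<i$.

If $l<i$, or if $q$ is orthogonal to all $q_e$, it follows that
$$\|a_q\mathcal O\Pi\phi\|\le\|a_q\Pi\phi\|+\tilde O(\delta^2).$$

If $q=\sum c_eq_e$, put $d_q=\sum c_ed_e$. The derivative in $t$ of
$$e^{-tG}(d_q\cos t-a_q\sin t)e^{tG}$$
is $\tilde O(\delta^2)$. Also $d_q\Pi\phi=0$, because $\phi$ does not depend on the new coordinates. Taking $t=\pi/2$ gives $\|a_q\mathcal O\Pi\phi\|=\tilde O(\delta^2)$. These bounds, with (7) and (8), prove item 1. ∎

**Proposition 1.** *Fix $\rho<1$, $j\ge2$, $\eta>0$ and $p$. There is a constant $c$ with the following property. For all integers $b\ge c$ and $n\ge3$, there is a set $\mathcal W$ of functions $w\ge0$ on $(\mathbb R^p)^n$, with*
$$\mathsf Ee^w\le2,\qquad \log|\mathcal W|\le\exp(b^c)\,n^{j-2}\log n,$$
*such that every cyclically invariant $g$ with $1\le g\le e^b$ satisfies*
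$$\operatorname{Ent}(\mathsf N_\rho g)\le(\rho^{2j}+\eta)\operatorname{Ent}g+\max_{w\in\mathcal W}\mathsf E[wg]+4.\tag{9}$$

*Proof.* **Iteration.** We perform $J=\lceil2/(\eta(1-\rho^2))\rceil$ stages. Let $R_{s-1}$ be a deterministic bound on the number of coordinates added before stage $s$, with $R_0=0$. Put
$$\delta_s=e^{-m}(R_{s-1}+1)^{-m}.$$
Stage $s$ applies Lemma 4 to $e^{-b}$ times the current function, successively for $i=1,\dots,j-1$, with $\delta=\delta_s^{5^{j-1-i}}$. Call the resulting function $g_s$. It takes values in $[1,e^b]$, and
$$\operatorname{Inf}^m_i(g_s)\le e^b\delta_s\qquad(1\le i<j).\tag{10}$$

As $J$ is fixed, all $R_s$ and $1/\delta_s$ are at most $\exp(b^{O(1)})$. Item 2 of Lemma 4, and the Lipschitz continuity of $t\log t$ on $[1,e^b]$, give
$$\operatorname{Ent}(\mathsf N_\rho g)\le\operatorname{Ent}(\mathsf Ng_s)+1.\tag{11}$$

**A stage that carries little entropy.** Let $e_s$ be the entropy of $g_s$ after noise is applied to all its auxiliary coordinates. The maps of stage $s$ preserve measure and do not involve earlier auxiliary coordinates. Thus applying noise to only those earlier coordinates of $g_s$ gives entropy $e_{s-1}$. In particular,
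$$\operatorname{Ent}g=e_0\ge e_1\ge\dots\ge e_J\ge0.$$
Choose $s$ with $e_{s-1}-e_s\le e_0/J$.

Let $u$ denote the coordinates added before stage $s$, and $u'$ those added during it. Superscripts on $\mathsf N$ indicate the coordinates on which it acts. Put
$$h_0=\mathsf N^ug_s,\qquad h=\mathsf E_{u'}h_0,\qquad \bar h=\mathsf E_xh.$$
By (F1) and (F2), $e_{s-1}-e_s\ge(1-\rho^2)\mathsf E\operatorname{Ent}_{u'}h_0$. The chain rule and convexity then give
$$\begin{aligned}\operatorname{Ent}(\mathsf Ng_s)&\le\operatorname{Ent}(\mathsf N^xh)+\mathsf E\operatorname{Ent}_{u'}h_0\\
&\le\operatorname{Ent}\bar h+\mathsf E_u\operatorname{Ent}_x(\mathsf N^xh)+\tfrac\eta2\operatorname{Ent}g.\end{aligned}\tag{12}$$

**The conditional entropy.** Truncate $h$ to degree $b^2$ in $x$, and split it according to $g_s=\Pi g_s+(1-\Pi)g_s$. The second part has weighted degree above $m-b^2$ in $u$, so its norm is at most $\rho^{m-b^2}e^b$.

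Expand the first part in the orthonormal Hermite basis of $u$. There are at most $(R_{s-1}+1)^m$ terms, and each coefficient satisfies the influence bound (10). Therefore
$$\mathsf E_u\max_{i<j}\operatorname{Inf}_i^{b^2}\big(h(u,\cdot)\big)\le e^{b-m}+b^{j}\rho^{m-b^2}e^b=e^{-\Omega(b^5)}.$$

Lemma 3, with $\eta/2$, thus applies outside a set of $u$ of measure $e^{-\Omega(b^5)}$. On that set the entropy is at most $be^b$. Since $\mathsf E_u\operatorname{Ent}_xh\le\operatorname{Ent}g$, we obtain
$$\mathsf E_u\operatorname{Ent}_x(\mathsf N^xh)\le(\rho^{2j}+\eta/2)\operatorname{Ent}g+2.\tag{13}$$

**The finite family.** The function $\bar h$ is within $\rho^me^b$ of $\Pi\bar h$ in norm. Round the Hermite coefficients of $\Pi\bar h$ to multiples of $\delta_s$, and clip the result to $[1,e^b]$. This gives $\hat h$ with $\|\hat h-\bar h\|\le e^{-\Omega(b^5)}$. The logarithm of the number of possible $\hat h$ is at most $\exp(b^{O(1)})$.

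Let $\Theta$ be the composite map with $g_s=g\circ\Theta$. Define
$$w_0=\log(\hat h/\mathsf E\hat h),\qquad w_1=\mathsf E_{u,u'}\big[(\mathsf N^uw_0)\circ\Theta^{-1}\big].$$
Then
$$\operatorname{Ent}\bar h\le\mathsf E[\bar hw_0]+1=\mathsf E[gw_1]+1,$$
and Jensen's inequality gives $\mathsf Ee^{w_1}\le1$.

Let $\mathcal W$ consist of all the functions $\max(w_1,0)$ that can arise. Each is determined by $s$, $\hat h$ and a bounded number of maps from the lists of Lemma 4. This gives the size bound, and (11)–(13) give (9). ∎

### C. Performance Loss

**Theorem 2.** *For every $\eta>0$ there is $c>0$ such that every admissible detector, with loss $\varepsilon$ and false alarm rate $\alpha$, satisfies the following.*

*(i) For all $T\ge D$ and all $S$,*
$$D(\varepsilon+\alpha)\ge c\exp\Big(-\Big(\frac{\rho^2}{1-\beta}+\eta\Big)\frac S{\lfloor T/D\rfloor}\Big).$$

*(ii) If $T=\lfloor D^\kappa\rfloor$, $\kappa>1$, $j=\lceil\kappa\rceil$ and $k\le(\log D)^{o(1)}$, then for large $D$,*
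$$D(\varepsilon+\alpha)\ge c\exp\Big(-\Big(\frac{\rho^{2j}}{1-\beta}+\eta\Big)k\Big).$$

*Proof.* It suffices to bound every $\lambda\ge0$ with $D(\varepsilon+\alpha)<e^{-\lambda}$. Choose $\nu$ uniformly from a sufficiently long interval. At every offset in $[-T,D]$ from $\nu$, the attack-free alarm probability and $E|\xi|^2$ are then $O(e^{-\lambda}/D)$. The second moment of the predictor is $O(1)$.

**Reduction to a passive test.** Put $\mathcal M=(\nu,\omega,\zeta(\nu))$. For a residual sequence of length $D$, run the detector on that sequence from $\mathcal M$. Let $\phi$ be the indicator that it raises an alarm or spends $\sum|\xi|^2>1$. The attack-free future residuals are Gaussian and independent of $\mathcal M$, so Markov's inequality gives $E\,\mathsf E\phi=O(e^{-\lambda})$.

Consider the attack with lag $\tau$ and $\rho'=\rho$. Write $\rho=s\rho_1$, where $s,\rho_1<1$ and $\rho_1$ is close to $\rho$. Let $X_\tau$ be the recorded residual window. The ideal replay can be written as
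$$sY+\sqrt{1-s^2}\,z,\qquad Y=\rho_1X_\tau+\sqrt{1-\rho_1^2}\,z',$$
with fresh independent standard Gaussian $z,z'$.

In (1), switch off the drift $H^{-1/2}C\sigma$ after the first alarm or the first time the spent energy exceeds one. An alarm in the original run implies $\phi=1$ on this modified sequence. Since $\Gamma$ is Schur, the retained drift has energy
$$O\Big(1+|\sigma(\nu)|^2+\sum_{t=\nu}^{\nu+D-1}|\xi(t-\tau)|^2\Big),$$
whose expectation is $O(1)$.

Condition on the history before $\nu$, the seed and $Y$. The drift is predictable. By the chain rule, the relative entropy of the modified sequence with respect to $\mathcal N(sY,(1-s^2)I)$ is a number $\mathcal K$ with $E\mathcal K=O(1)$. For $\lambda_0\ge1$, (F1) bounds the conditional probability of $\phi=1$ by
$$\frac{\mathcal K+\log\big(1+e^{\lambda_0}\mathsf N_s\phi(Y)\big)}{\lambda_0}.$$

Take $\lambda_0$ to be a large constant and put $\psi=\min(1,e^{\lambda_0}\mathsf N_s\phi)$. This function depends on $\mathcal M$ but not on $\tau$. Admissibility gives
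$$E\big[\mathsf N_{\rho_1}\psi(X_\tau)\big]\ge1-\beta-\eta\qquad(D\le\tau\le T).\tag{14}$$
Since $e^{\lambda\psi}\le1+e^\lambda\psi$, we also have
$$E\log\mathsf Ee^{\lambda\psi}=O(1).\tag{15}$$

Write $\mathrm{KL}(\mu)$ for relative entropy with respect to standard Gaussian measure. Given $(\nu,\omega)$, the past residuals are independent standard Gaussians, and $\zeta(\nu)$ carries at most $S$ nats about them. Hence, if $\mu_i$ are the conditional laws given $\mathcal M$ of disjoint stretches of these residuals,
$$\sum_iE\,\mathrm{KL}(\mu_i)\le S.\tag{16}$$

**Proof of (i).** Use the disjoint windows with lags $D,2D,\dots,\lfloor T/D\rfloor D$. By (F1), (F2) and (14)–(16),
$$(1-\beta-\eta)\lambda\le\rho_1^2S/\lfloor T/D\rfloor+O(1).$$
Taking $\rho_1-\rho$ and $\eta$ small enough proves (i).

**Proof of (ii).** By (i), $\lambda=O(k+1)$. Fix a large integer $M$, put $n=MD$, and take $N=\lfloor T/n\rfloor$ disjoint blocks $X^1,\dots,X^N$ of length $n$ among the last $T$ residuals.

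On $(\mathbb R^p)^n$, let $F$ be $\lambda M$ times the average of $\psi$ over all $n$ cyclic windows of length $D$. Then $F$ is invariant and $0\le F\le\lambda M$. It is an average of sums over $M$ disjoint windows. Jensen's inequality and (15) therefore give
$$E\log\mathsf Ee^F\le M\,E\log\mathsf Ee^{\lambda\psi}=O(1).\tag{17}$$

Let $\mu$ be the conditional law, given $\mathcal M$, of a uniformly chosen block after a uniformly chosen cyclic shift. At least $n-D$ cyclic windows do not wrap around. By (14), (16) and convexity,
$$E\!\int\mathsf N_{\rho_1}F\,d\mu\ge\lambda(M-1)(1-\beta-\eta),\qquad E\,\mathrm{KL}(\mu)\le\frac SN=(1+o(1))Mk.\tag{18}$$

Let $f$ be the density of $\mu$ relative to Gaussian measure. Choose an integer $b=O(k+1)$ that is large enough for Proposition 1 and satisfies $b-1\ge\lambda M/\eta$. Put $g=1+\min(f,e^{b-1})$. This function is invariant, and
$$\mathsf Eg\le2,\qquad \operatorname{Ent}g\le\mathrm{KL}(\mu)+1,\qquad \mu\{f>e^{b-1}\}\le\frac{\mathrm{KL}(\mu)+1}{b-1}.$$
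Using (F1), and then Proposition 1 at correlation $\rho_1$, we obtain
$$\begin{aligned}
\int\mathsf N_{\rho_1}F\,d\mu&\le\mathsf E[F\,\mathsf N_{\rho_1}g]+\eta(\mathrm{KL}(\mu)+1)\\
&\le(\rho_1^{2j}+2\eta)\mathrm{KL}(\mu)+\max_{w\in\mathcal W}\int w\,d\mu+2\log\mathsf Ee^F+O(1).
\end{aligned}\tag{19}$$

Let $\bar w$ be the cyclic average of $w$, so that $\mathsf Ee^{\bar w}\le2$. The blocks are independent, and hence
$$E\max_w\int w\,d\mu\le\frac1NE\max_w\sum_i\bar w(X^i)\le\frac{\log|\mathcal W|}N+\log2.$$
Here $b\le(\log D)^{o(1)}$, so $\log|\mathcal W|\le D^{j-2+o(1)}$. On the other hand, $N$ has order $D^{\kappa-1}$, and $\kappa-1>j-2$. The last display is thus $O(1)$.

Combining (17)–(19) gives
$$\lambda(M-1)(1-\beta-\eta)\le(\rho_1^{2j}+2\eta+o(1))Mk+O(1).$$
Taking $M$ large and $\rho_1-\rho$ and $\eta$ small proves (ii). ∎

### D. Optimization Problem

Let $\varepsilon^*$ be the infimum of the loss over admissible detectors with false alarm rate at most $\alpha$. Let $\alpha^*$ be the infimum of the false alarm rate over admissible detectors with zero loss.

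**Theorem 3.** *Fix $\rho,\beta\in(0,1)$ and $\kappa>1$. Let $T=\lfloor D^\kappa\rfloor$ and $D\to\infty$. Suppose that one of the following holds:*

- *$k/\log D\to\infty$ and $k=D^{o(1)}$, in which case put $j=1$;*
- *$k/\log\log D\to\infty$ and $k=(\log D)^{o(1)}$, in which case put $j=\lceil\kappa\rceil$.*

*If $\alpha\le D^{-1}e^{-k/(1-\beta)}$ and $\log\log(1/\alpha)=o(k)$, then*
$$\lim\frac1k\log\frac1{D\varepsilon^*}=\lim\frac1k\log\frac1{D\alpha^*}=\frac{\rho^{2j}}{1-\beta}.$$

*Proof.* Theorem 1 gives the upper bounds on $\varepsilon^*$ and $\alpha^*$. Theorem 2 gives matching lower bounds on $\varepsilon^*+\alpha$ and on $\alpha^*$. Since $\rho<1$, the prescribed $\alpha$ is negligible compared with this lower bound. ∎

**Remark 1.** The integer $j$ comes from a dimension count. A window has about $D^{i-1}$ shift-invariant correlations of order $i$, while $T/D$ windows must be remembered. With small $k$, the detector cannot afford to test these windows separately, so it superposes them. Order $\lceil\kappa\rceil$ is the lowest with enough room, and noise attenuates order $i$ by $\rho^i$. Theorem 2 shows that no other detector in the model has a better exponent.

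For example, let $\rho=0.9$. Then $\rho^{2j}=0.81$ in the first regime. In the second it is about $0.66$ for $1<\kappa\le2$, and about $0.53$ for $2<\kappa\le3$.

**Remark 2.** For $k$ between the two regimes, Theorems 1 and 2 only place the exponent between $\rho^{2\lceil\kappa\rceil}/(1-\beta)$ and $\rho^2/(1-\beta)$. Our detectors also reveal exact replay, but the lower bounds use an attacker who can add some noise. The sharp results are asymptotic. They also count storage alone, and the encoder of Lemma 2 is not computationally efficient.

## REFERENCES

[1] A. Khazraei, H. Kebriaei, and F. Rajaei Salmasi, "An optimal linear dynamic detection method for replay attack in cyber-physical systems," arXiv:1908.00090, 2019.

[2] Y. Mo and B. Sinopoli, "Secure control against replay attacks," Allerton Conference, 2009.

[3] Y. Mo, R. Chabukswar, and B. Sinopoli, "Detecting integrity attacks on SCADA systems," IEEE Trans. Control Systems Technology 22, 2014.

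[4] A. Naha, A. Teixeira, A. Ahlén, and S. Dey, "Sequential detection of replay attacks," arXiv:2012.10748, 2020.

[5] A. Naha, A. Teixeira, A. Ahlén, and S. Dey, "Quickest detection of deception attacks on cyber-physical systems with a parsimonious watermarking policy," arXiv:2201.09389, 2022.

[6] T. Chen, A. Cecilia, L. Wang, D. Astolfi, and Z. Liu, "A nonlinear incremental approach for replay attack detection," arXiv:2603.27708, 2026.

[7] R. Ahlswede and I. Csiszár, "Hypothesis testing with communication constraints," IEEE Trans. Information Theory 32, 1986.

[8] E. Tuncel, "Capacity/storage tradeoff in high-dimensional identification systems," IEEE Trans. Information Theory 55, 2009.

[9] U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz, "Communication complexity of estimating correlations," STOC, 2019.

[10] R. Pagh and F. F. Rodler, "Lossy dictionaries," ESA, 2001.

[11] M. Goswami, R. Pagh, F. Silvestri, and J. Sivertsen, "Distance sensitive Bloom filters without false negatives," SODA, 2017.

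[12] P. Baldi and S. S. Venkatesh, "Number of stable points for spin-glasses and neural networks of higher orders," Physical Review Letters 58, 1987.

[13] P. Harsha, R. Jain, D. McAllester, and J. Radhakrishnan, "The communication complexity of correlation," IEEE Trans. Information Theory 56, 2010.

[14] D. Nualart and G. Peccati, "Central limit theorems for sequences of multiple stochastic integrals," Annals of Probability 33, 2005.

[15] A. De and R. A. Servedio, "Efficient deterministic approximate counting for low-degree polynomial threshold functions," STOC, 2014.

[16] N. Alon, E. Fischer, M. Krivelevich, and M. Szegedy, "Efficient testing of large graphs," Combinatorica 20, 2000.

[17] D. Bakry, I. Gentil, and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators*, Springer, 2014.

[18] S. Janson, *Gaussian Hilbert Spaces*, Cambridge University Press, 1997.
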